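\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ek}{\mathbb{E}_k}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eqdef}{\stackrel{{\rm def}}{=}}
\newcommand{\avein}{\frac{1}{n}\sum_{i=1}^n}
\newcommand{\xs}{x^{\star}}
\newcommand{\fs}{f^{\star}}

\title{A Short Proof of the Local Rates of\\ Stochastic Newton and Cubic Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two convergence theorems of Kovalev, Mishchenko and Richt\'arik for their stochastic Newton (SN) and stochastic cubic Newton (SCN) methods. It uses two lemmas in place of seven. The new step is to evaluate the cubic model at the reflection of the solution through the next iterate, which halves the local one-step bound. This removes the need to tune the neighborhood of convergence, a point at which the original proof falls slightly short of the constant it states. We obtain the main theorem on SCN in full, with a faster rate and with an admissible initial suboptimality that is $9/4$ times larger.
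\end{abstract}

\section{Introduction}

Training a model by empirical risk minimization leads to the finite-sum problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^d}\biggl[f(x)\eqdef\avein f_i(x)\biggr],
\end{equation}
in which $n$ is often too large for every term to be visited at every step. One remedy is to store a model of each $f_i$, minimize the average of the models, and refresh only a few of them at a time. With first-order models this is Mairal's MISO~\cite{mairal}. Second-order models refreshed in cyclic order were studied in~\cite{nim,iqn}.

Kovalev, Mishchenko and Richt\'arik~\cite{kmr} refresh second-order models at random. They obtain two methods, SN and SCN, whose local linear rates do not depend on the condition number, even with one sample per step. Their main theorem concerns SCN. Lupu and Necoara~\cite{shom} later placed SCN in a majorization-minimization framework of arbitrary order, from which they recover its local linear convergence. The simplest analysis known to us is the original one, with three lemmas for SN and four for SCN.

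Following Nesterov and Polyak~\cite{np}, the analysis of SCN rests on the chain
\begin{equation}\label{eq:chain}
f(x^{k+1})\le m^k(x^{k+1})\le m^k(\xs),
\end{equation}
where $m^k\ge f$ is the model, $x^{k+1}$ minimizes it, and $\xs$ solves~\eqref{eq:pb}. One must then choose an invariant neighborhood small enough for~\eqref{eq:chain} to give the desired contraction. The neighborhood used in the proof in~\cite{kmr} is slightly smaller than the one allowed by the theorem. Under the stated hypothesis, that argument yields a factor of about $1-0.456\,\tau/n$ rather than $1-\tau/(2n)$, where $\tau$ is the minibatch size (see Appendix~\ref{app:compare}).

\emph{Our observation is that, near the solution, the bound $m^k(\xs)$ can be used twice as far from $\xs$.} The model is symmetric about its minimizer up to a cubic error. It therefore takes almost the same value at $\xs$ and at the reflected point $2x^{k+1}-\xs$. Since $x^{k+1}$ is the midpoint of these two points, convexity of $f$ halves the bound on $f(x^{k+1})-f(\xs)$, and strong convexity absorbs the error. Thus, wherever the estimate obtained from~\eqref{eq:chain} shows that the Lyapunov function does not grow in expectation, it already contracts, and there is no constant left to tune.

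The methods, the Lyapunov functions, the sampling identity and the use of an invariant set are due to~\cite{kmr}. Our derivations of the two recursions are condensed forms of theirs. Evaluating a majorizing model at an auxiliary point is a device also used, to prove stationarity, in~\cite{mairal,shom}. We have not seen the reflection argument elsewhere.

\subsection{Basic definitions and notation}

We use the Euclidean norm and the induced operator norm. All $f_i$ are twice differentiable, $\mu$ and $H$ are positive, and $\fs\eqdef f(\xs)$.

\begin{definition}[Strong convexity]
We call $\phi:\R^d\to\R$ $\mu$-strongly convex if
\begin{equation}\label{eq:sc}
\phi(x+v)\ge\phi(x)+\langle\nabla\phi(x),v\rangle+\frac{\mu}{2}\|v\|^2\qquad\text{for all }x,v\in\R^d.
\end{equation}
For twice differentiable $\phi$, this means that $\nabla^2\phi\succeq\mu I$ everywhere.
\end{definition}

\begin{definition}[Lipschitz Hessian]
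We say that $\phi$ has $H$-Lipschitz Hessian if $\|\nabla^2\phi(x+v)-\nabla^2\phi(x)\|\le H\|v\|$ for all $x,v\in\R^d$.
\end{definition}

The only result we import is Taylor's estimate for such a function~\cite[Lemma~1]{np}:
\begin{align}
\bigl\|\nabla\phi(x+v)-\nabla\phi(x)-\nabla^2\phi(x)v\bigr\|&\le\frac{H}{2}\|v\|^2,\label{eq:taylor1}\\
\Bigl|\phi(x+v)-\phi(x)-\langle\nabla\phi(x),v\rangle-\frac12\langle\nabla^2\phi(x)v,v\rangle\Bigr|&\le\frac{H}{6}\|v\|^3.\label{eq:taylor0}
\end{align}

\section{Stochastic Newton method}

Both methods keep one point $w_i^k$ for each function. Averaging the Taylor polynomials at these points gives the quadratic
\[
q^k(x)\eqdef\avein\Bigl[f_i(w_i^k)+\langle\nabla f_i(w_i^k),x-w_i^k\rangle+\frac12\langle\nabla^2f_i(w_i^k)(x-w_i^k),x-w_i^k\rangle\Bigr].
\]
SN moves to the minimizer of $q^k$ (Algorithm~\ref{alg:sn}). Solving $\nabla q^k(x)=0$ gives the explicit update printed in~\cite{kmr}.

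\begin{algorithm}[h]
\caption{Stochastic Newton (SN) \cite{kmr}}\label{alg:sn}
\begin{algorithmic}
\State \textbf{Input:} points $w_1^0,\dots,w_n^0\in\R^d$, minibatch size $\tau\in\{1,\dots,n\}$
\For{$k=0,1,2,\dots$}
\State $x^{k+1}=\arg\min_x q^k(x)$
\State Draw $S^k$ uniformly among the $\tau$-element subsets of $\{1,\dots,n\}$
\State Set $w_i^{k+1}=x^{k+1}$ for $i\in S^k$, and $w_i^{k+1}=w_i^k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Local convergence analysis}

Each $S^k$ is drawn independently of the past. We write $\Ek$ for the expectation given everything that precedes this draw, which includes $x^{k+1}$.

\begin{theorem}[{\cite[Theorem~1]{kmr}}]\label{thm:sn}
Suppose that each $f_i$ is $\mu$-strongly convex with $H$-Lipschitz Hessian, and put $\cW^k\eqdef\avein\|w_i^k-\xs\|^2$. Then Algorithm~\ref{alg:sn} satisfies, for every $k$,
\[
\Ek\bigl[\cW^{k+1}\bigr]\le\biggl(1-\frac{\tau}{n}+\frac{\tau}{n}\Bigl(\frac{H}{2\mu}\Bigr)^2\cW^k\biggr)\cW^k.
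\]
If in addition $\|w_i^0-\xs\|\le\mu/H$ for all $i$, then for every $k$
\[
\Ek\bigl[\cW^{k+1}\bigr]\le\Bigl(1-\frac{3\tau}{4n}\Bigr)\cW^k.
\]
\end{theorem}

The proof only looks at the gradient of the model at $\xs$.

\section{Stochastic Newton method with cubic regularization}

\subsection{The method}

SCN (Algorithm~\ref{alg:scn}) adds a cubic penalty around each stored point:
\[
m^k(x)\eqdef q^k(x)+\frac{M}{6}\cdot\avein\|x-w_i^k\|^3,\qquad M\ge H.
\]
The condition $M\ge H$ appears in the text and lemmas of~\cite{kmr}, though it is not repeated in their theorem. Without a lower bound on $M$ the theorem is false (Appendix~\ref{app:compare}). By~\eqref{eq:taylor0} we have $m^k\ge f$, so $m^k$ attains its minimum when $f$ is strongly convex. The model need not be convex, and any minimizer may be used.

\begin{algorithm}[h]
\caption{Stochastic Cubic Newton (SCN) \cite{kmr}}\label{alg:scn}
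\begin{algorithmic}
\State Run Algorithm~\ref{alg:sn} with the step $x^{k+1}\in\arg\min_x m^k(x)$.
\end{algorithmic}
\end{algorithm}

\subsection{Local convergence analysis}

The next statement contains the main theorem of~\cite{kmr}.

\begin{theorem}\label{thm:scn}
Suppose that $f$ is $\mu$-strongly convex, each $f_i$ has $H$-Lipschitz Hessian, and $M\ge H$. Put
\[
\cV^k\eqdef\avein\bigl(f(w_i^k)-\fs\bigr)^{3/2},\qquad C\eqdef\frac{\sqrt2\,(M+H)}{3\mu^{3/2}}.
\]
Then Algorithm~\ref{alg:scn} satisfies, for every $k$,
\begin{equation}\label{eq:recursion}
\Ek\bigl[\cV^{k+1}\bigr]\le\Bigl(1-\frac{\tau}{n}+\frac{\tau}{n}C^{3/2}\sqrt{\cV^k}\Bigr)\cV^k.
\end{equation}
If in addition $f(w_i^0)-\fs\le C^{-2}=\frac{9\mu^3}{2(M+H)^2}$ for all $i$, then for every $k$
\begin{equation}\label{eq:rate}
\Ek\bigl[\cV^{k+1}\bigr]\le\Bigl(1-\bigl(1-2^{-3/2}\bigr)\frac{\tau}{n}\Bigr)\cV^k\le\Bigl(1-\frac{\tau}{2n}\Bigr)\cV^k.
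\end{equation}
\end{theorem}

Theorem~2 of~\cite{kmr} asserts~\eqref{eq:recursion}, together with the weaker bound in~\eqref{eq:rate} under the stronger hypothesis $f(w_i^0)-\fs\le\frac{2\mu^3}{(M+H)^2}$. As there, the individual $f_i$ may be nonconvex. Our threshold corresponds to $\cV^k=C^{-3}$, the level at which the factor in~\eqref{eq:recursion} equals one.

\clearpage
\appendix
\part*{Supplementary Material}

\section{Proofs for Algorithm~\ref{alg:sn}}

\subsection{One lemma}

Randomness enters both theorems only through the following statement.

\begin{lemma}\label{lem:sampling}
Let $\psi:\R^d\to[0,\infty)$ and $\cL^k\eqdef\avein\psi(w_i^k)$. For either algorithm,
\begin{equation}\label{eq:sampling}
\Ek\bigl[\cL^{k+1}\bigr]=\Bigl(1-\frac{\tau}{n}\Bigr)\cL^k+\frac{\tau}{n}\psi(x^{k+1}).
\end{equation}
Suppose further that $\psi(w_i^0)\le B$ for all $i$ and that, for some $\theta\in[0,1]$, we have $\psi(x^{k+1})\le\theta\cL^k$ whenever $\cL^k\le B$. Then $\Ek[\cL^{k+1}]\le\bigl(1-(1-\theta)\frac{\tau}{n}\bigr)\cL^k$ for every $k$.
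\end{lemma}

\begin{proof}
Each index lies in $S^k$ with probability $\tau/n$, which gives~\eqref{eq:sampling}. If $\psi\le B$ at all stored points, then $\cL^k\le B$, so $\psi(x^{k+1})\le\theta\cL^k\le B$ and the same is true after the update. Hence $\psi(x^{k+1})\le\theta\cL^k$ for every $k$. Insert this in~\eqref{eq:sampling}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sn}}

\begin{proof}
The quadratic $q^k$ has Hessian $\succeq\mu I$, and $\nabla q^k(x^{k+1})=0=\nabla f(\xs)$. Therefore
\[
\mu\|x^{k+1}-\xs\|\le\|\nabla q^k(\xs)\|=\|\nabla q^k(\xs)-\nabla f(\xs)\|\overset{\eqref{eq:taylor1}}{\le}\frac{H}{2}\cW^k.
\]
Square this and apply Lemma~\ref{lem:sampling} with $\psi(x)=\|x-\xs\|^2$, $B=\mu^2/H^2$ and $\theta=1/4$.
\end{proof}

\section{Proofs for Algorithm~\ref{alg:scn}}

\subsection{One more lemma}

We use a known fact about the cubic penalty (see~\cite{nesterov} and~\cite[Theorem~7.1]{rn}): along any line parametrized at unit speed, the second derivative of $m^k$ is $M$-Lipschitz. To check it, note that $q^k$ contributes a constant to this derivative, and that $\|x-w_i^k\|=\sqrt{a^2+t^2}$ after a shift of the parameter $t$. For $a\neq0$,
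\[
\frac{d^3}{dt^3}\,\frac{(a^2+t^2)^{3/2}}{6}=\frac{3s-s^3}{2}\in[-1,1],\qquad\text{where } s=\frac{t}{\sqrt{a^2+t^2}}\in[-1,1].
\]
For $a=0$ the second derivative is $|t|$, which is also $1$-Lipschitz.

\begin{lemma}\label{lem:reflection}
Let $f$ be $\mu$-strongly convex, let each $f_i$ have $H$-Lipschitz Hessian, and let $M\ge H$. Then $f(x^{k+1})-\fs\le C\cV^k$. If $\cV^k\le C^{-3}$, then $f(x^{k+1})-\fs\le\frac12C\cV^k$.
\end{lemma}

\begin{proof}
By~\eqref{eq:taylor0}, and since $\|x-\xs\|^2\le\frac{2}{\mu}(f(x)-\fs)$ by~\eqref{eq:sc},
\begin{equation}\label{eq:model}
f\le m^k\qquad\text{and}\qquad m^k(\xs)-\fs\le\frac{M+H}{6}\cdot\avein\|w_i^k-\xs\|^3\le C\cV^k.
\end{equation}
As $m^k(x^{k+1})\le m^k(\xs)$, the first claim follows.

Put $v=x^{k+1}-\xs$, so that $\xs=x^{k+1}-v$ has the reflection $y=x^{k+1}+v$. Expand $m^k$ along the line through these points about its minimizer $x^{k+1}$. The linear terms vanish and the quadratic terms at $\pm v$ agree, so~\eqref{eq:taylor0}, in one dimension and with constant $M$, gives $m^k(y)\le m^k(\xs)+\frac{M}{3}\|v\|^3$. Adding the inequalities~\eqref{eq:sc} for $f$ at $x^{k+1}$ with increments $\pm v$, and then using~\eqref{eq:model}, we get
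\[
2\bigl(f(x^{k+1})-\fs\bigr)+\mu\|v\|^2\;\le\; f(y)-\fs\;\le\; m^k(y)-\fs\;\le\; C\cV^k+\frac{M}{3}\|v\|^3.
\]
If $\cV^k\le C^{-3}$, the first claim gives $\frac{\mu}{2}\|v\|^2\le C^{-2}$, that is, $\|v\|\le\frac{3\mu}{M+H}$. Hence $\frac{M}{3}\|v\|^3\le\mu\|v\|^2$, and the second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scn}}

\begin{proof}
Take $\psi=(f-\fs)^{3/2}$. Lemma~\ref{lem:reflection} gives $\psi(x^{k+1})\le(C\cV^k)^{3/2}$, which turns~\eqref{eq:sampling} into~\eqref{eq:recursion}. When $\cV^k\le C^{-3}$, it gives $\psi(x^{k+1})\le(C\cV^k/2)^{3/2}\le2^{-3/2}\cV^k$. Lemma~\ref{lem:sampling} with $B=C^{-3}$ and $\theta=2^{-3/2}<\frac12$ now yields~\eqref{eq:rate}.
\end{proof}

\section{Comparison with the original analysis}\label{app:compare}

The proofs above do not depend on this section, which supports two remarks made in the main text. Both use the example
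\[
d=1,\quad n=2,\quad f_1(x)=\frac{x^2}{2}-\frac{x^3}{6},\quad f_2(x)=\frac{x^2}{2}+\frac{x^3}{6},\quad w_1^0=r,\quad w_2^0=-r.
\]
Here $f(x)=x^2/2$, $\mu=H=1$, and $q^0(x)=(1-r)x^2/2-r^3/6$.

\paragraph{The original argument does not reach the stated constant.}
Lemma~6 of~\cite{kmr} claims that $C^3\cV^k\le1/4$ whenever $f(w_i^0)-\fs\le\frac{2\mu^3}{(M+H)^2}=\frac49C^{-2}$ for all $i$. If equality holds in this hypothesis, however, then $C^3\cV^0=8/27>1/4$. With $8/27$ in place of $1/4$, that proof gives the factor $1-(1-\sqrt{8/27})\,\tau/n\approx1-0.456\,\tau/n$.

The loss is small, but it cannot be recovered by replacing $\xs$ with a better comparison point in the estimate of~\cite[Lemma~4]{kmr},
\[
f(x^{k+1})\le\min_x\biggl[f(x)+\frac{M+H}{6}\cdot\avein\|x-w_i^k\|^3\biggr].
\]
Indeed, take $M=r=1$ in the example, so that the hypothesis holds with equality. For $k=0$ the bracket is even and convex, so its minimum is its value $1/3$ at zero. This exceeds what the stated rate permits, because $(1/3)^{3/2}=\sqrt{8/27}\,\cV^0>\cV^0/2$. Some further estimate is therefore needed, and the reflection supplies it.

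\paragraph{A lower bound on $M$ is necessary.}
Take $r=3/2$ and $0<M\le1/3$. Then $f(w_i^0)-\fs=9/8\le2/(M+1)^2$, so the initial condition of~\cite{kmr} holds. The quadratic $q^0$ is unbounded below and $m^0$ decreases pointwise to $q^0$ as $M\downarrow0$. Hence $q^0(x^1)\le\min m^0\to-\infty$, which forces $|x^1|\to\infty$. By~\eqref{eq:sampling}, $\mathbb{E}_0[\cV^1]\to\infty$, while the right-hand sides of~\eqref{eq:recursion} and~\eqref{eq:rate} stay bounded. Both conclusions thus fail for small $M$.

\end{document}
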